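# The Price of Differential Privacy in Learning Multi-Stage Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage treatment regime is learned from records in which each patient appears at every stage, so differential privacy (DP) must protect one person across many decisions. We determine what this costs. Consider a Markov model with $H$ stages, $S$ states, unknown propensities, a benefit in $[0,1]$, and importance weights at most $W$. Up to logarithmic factors, the minimax regret from $n$ patients is
$$\sqrt{\frac{WHS}{n}}+\frac{WH^{a}S}{n\epsilon},$$
with $a=5/4$ under $(\epsilon,\delta)$-DP and $a=3/2$ under $\epsilon$-DP. The upper bounds hold for any number of treatments, which enters only logarithmically. The matching lower bounds hold once the numbers of states and treatments exceed fixed powers of $H$. The $(\epsilon,\delta)$-DP rate is attained in polynomial time.

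## I. Introduction

A treatment regime recommends a treatment at each of several visits according to the patient's current condition. It is learned from patients who were mostly treated in some other way, so a few records may carry much of the evidence about it.

Giddens et al. [1] gave a DP procedure for a single decision, with noise proportional to the largest weight. They pointed out that weighting and privacy pull in opposite directions. Among the questions they left open were multi-stage decisions, multiple treatments, observational data, and the gain from relaxing $\epsilon$-DP to $(\epsilon,\delta)$-DP. We treat these questions together, in the minimax sense, for finite Markov models.

### A. Background

Outcome weighted learning [2] extends to several stages by backward induction [3]. In a Markov model, products of inverse propensities can be replaced by ratios of marginal probabilities. If these ratios are at most $W$ for the target regime, the non-private minimax regret is $\sqrt{WHS/n}$ up to logarithms. It is attained by *pessimism*, that is, by maximizing lower confidence bounds [4]–[6].

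Two heuristics suggest what privacy should add. Counting the $HS$ decisions in a regime suggests $WHS/(n\epsilon)$. Splitting the privacy budget evenly across stages multiplies this by $H$ under $\epsilon$-DP and by $\sqrt H$ under $(\epsilon,\delta)$-DP. Neither heuristic gives the right exponent.

### B. Related Work

The procedures in [1], [7], [8] privatize weighted risk minimization for a single decision, and [9] studies private evaluation of a fixed policy.

The closest work is that of Qiao and Wang [10], who add Gaussian noise to all transition counts before running pessimistic backward induction. Their leading term is instance dependent. In our normalization, their privacy term has order $H^{3/2}S/(n\epsilon q_{\min})$, where $q_{\min}$ is the smallest positive probability of a state–treatment pair. The factor $1/q_{\min}$ is at least the largest weight and can be arbitrarily larger. Private online learning [11] is a different problem, since the learner then assigns the treatments. We know of no earlier matching bounds on the privacy term in our setting.

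Several of our tools are borrowed. Individual privacy accounts appear in [12], and charging only for accepted tests appears in [13], [14]. The $\sqrt H$ bound on the variation of a bounded martingale is classical [15]. Our $\epsilon$-DP score modifies the min–max value bounds of [16]. The lower bounds use packing [17], fingerprinting [18], [19], and the private form of Assouad's method [20].

### C. Our Contributions

First, we give a polynomial-time $(\epsilon,\delta)$-DP algorithm whose privacy term is $WH^{5/4}S/(n\epsilon)$, up to logarithms. It needs no lower bound on any state or treatment probability.

Second, we give an $\epsilon$-DP procedure whose privacy term is $WH^{3/2}S/(n\epsilon)$, up to logarithms.

Third, we prove that both terms are optimal. Allowing a polynomially small $\delta$ therefore gains a factor $H^{1/4}$ and no more, up to logarithms.

## II. Preliminaries

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C$ denotes a sufficiently large absolute constant. Throughout, $0<\epsilon\le1$.

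### A. Treatment Regimes

A record is $d=(X_1,Y_1,\dots,X_H,Y_H,B)$. The states $X_h$ take $S$ values, the treatments $Y_h$ take $K\ge2$ values, and $B\in[0,1]$ is the benefit. We write $X_{H+1}=B$.

**Assumption 1.** The $n$ records are i.i.d. Given the past, the law of $Y_h$ depends only on $(h,X_h)$, and the law of $X_{h+1}$ depends only on $(h,X_h,Y_h)$. All these laws are unknown.

A *regime* $T=(T_1,\dots,T_H)$ maps states to treatments. We write $\mathsf P,\mathsf E$ for the law of a fresh record, and $\mathsf P_T,\mathsf E_T$ for its law when $Y_h=T_h(X_h)$ is imposed. The *value* of $T$ is $V(T)=\mathsf E_TB$, and $V^T_h(x)$ is its expected benefit from state $x$ at stage $h$. The symbols $\Pr,\mathbb E$ refer to the sample and the algorithm.

### B. Weights

Let $q_h(x)=\mathsf P(X_h=x)$ and $q_h(x,y)=\mathsf P(X_h=x,Y_h=y)$.

**Definition 2.** The weights of $T$ are $w_h(x)=\mathsf P_T(X_h=x)/q_h(x,T_h(x))$, with $0/0=0$. Their maximum is $W(T)$.

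If $W(T)\le W$, then every $f\ge0$ satisfies
$$\mathsf E_Tf(X_h,Y_h,X_{h+1})\le W\,\mathsf Ef(X_h,Y_h,X_{h+1}).\tag{1}$$
Such a regime never visits a state with $q_h(x)=0$. We ignore those states when conditioning.

### C. Differential Privacy

**Definition 3** ([21]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr(\mathcal M(D)\in E)\le e^\epsilon\Pr(\mathcal M(D')\in E)+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one whole record. The case $\delta=0$ is $\epsilon$-DP.

For datasets differing in $k$ records, the inequality holds with $k\epsilon$ and $\delta(e^{k\epsilon}-1)/(e^\epsilon-1)$. This is *group privacy*. The *exponential mechanism* [22] is $\epsilon$-DP. Among $N$ candidates whose scores have sensitivity $\Delta$, its expected shortfall from the best score is $O(\Delta(1+\log N)/\epsilon)$.

**Lemma 4** ([23, Theorem 7.2]). Let $\epsilon'<1/3$, $0<\delta'<\epsilon'/4$, and $m\ge\epsilon'^{-2}\log(4\epsilon'/\delta')$. Suppose that an $(\epsilon',\delta')$-DP mechanism outputs a set from $m$ i.i.d. records. Except with probability $\delta'/\epsilon'$, the empirical and population probabilities of that set differ by at most $18\epsilon'$.

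## III. Differentially Private Regime Learning

### A. Main Result

Define the minimax regret
$$\mathcal R(\epsilon,\delta)=\inf_{\hat T}\ \sup\ \mathbb E\big[V(T)-V(\hat T)\big].$$
The infimum is over $(\epsilon,\delta)$-DP mechanisms. The supremum is over models satisfying Assumption 1 and regimes with $W(T)\le W$. Put $L=\lceil C\log(2nHSK/\delta)\rceil$, omitting $\delta$ from this formula when $\delta=0$.

**Theorem 5 (Main result).** For all $n,H,S,K$, all $W\ge1$, and $0<\delta<1$,
$$\mathcal R(\epsilon,\delta)\lesssim\sqrt{\frac{WHSL}{n}}+\frac{WH^{5/4}SL^3}{n\epsilon},\qquad
\mathcal R(\epsilon,0)\lesssim\sqrt{\frac{WHSL}{n}}+\frac{WH^{3/2}SL^{3/2}}{n\epsilon}.$$
Conversely, suppose that $W\ge5$, $H\ge C$, $S\ge C\sqrt H$, $K\ge CH^3$, and $\delta\le\min\{n^{-2},\epsilon/(CH^3)\}$. Then both inequalities reverse when $L$ is replaced by $1$ and the right-hand sides are truncated at $1$.

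Theorem 5 follows from Theorems 7–10. Up to logarithms, reaching regret $\alpha$ costs no extra patients exactly when $\epsilon\gtrsim\alpha H^{1/4}$ under $(\epsilon,\delta)$-DP, and when $\epsilon\gtrsim\alpha H^{1/2}$ under $\epsilon$-DP.

The theorem also covers a reward $r_h\in[0,1]$ at every stage, with all regrets multiplied by $H$. For the upper bounds, stop each record after an independent uniform stage $h$. Send it to an absorbing success state with probability $r_h$, and to an absorbing failure state otherwise. For the lower bounds, append $H$ stages that each pay $B$.

Both upper bounds rest on the next lemma. It limits how often a regime can reach a region that few observed patients reach.

**Lemma 6.** Let $p_h=p_h(X_h)\in[0,1]$ satisfy $\mathsf E[p_{h+1}\mid X_h]\le p_h$, and let $\eta=\mathsf Ep_1$. If $W(T)\le W$, then
$$\mathsf E_T\max_{h\le H}p_h^2\le4W\sqrt H\,\eta .$$

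*Proof.* With $u(p)=2p-p^2$, the hypothesis gives $\mathsf E(p_{h+1}-p_h)^2\le\mathsf E[u(p_h)-u(p_{h+1})]$. Hence $\sum_h\mathsf E(p_{h+1}-p_h)^2\le2\eta$. Also $\mathsf Ep_h^2\le\eta$ for each $h$, and
$$\max_hp_h^2\le p_1^2+2\sum_hp_{h+1}|p_{h+1}-p_h|.$$
By (1) and Cauchy–Schwarz, the $\mathsf E_T$-expectation of the right side is at most $\eta+2W\sqrt{H\eta\cdot2\eta}$. ∎

### B. The $(\epsilon,\delta)$-DP Algorithm

Set
$$\Gamma=10^{-8}\epsilon^2/L,\qquad b=\Gamma/(2L^2),\qquad\lambda_{\max}=\big(b/(L\sqrt H)\big)^{1/2}.$$
The tuning parameter is $\lambda\in[1/n,\lambda_{\max}]$. If this interval is empty, the first bound in Theorem 5 is trivial. Let $\kappa_j=12\lambda2^{j-1}$, and let $J$ be the largest index with $\kappa_J\le1/96$. Then $1\le J\le\log_2n\le L$.

The basic step tests whether a mean is positive. It charges patients only when it accepts.

> **Algorithm 1: $\mathrm{Test}((z_i);\kappa)$**, with one input $z_i\in[-2,2]$ per participating patient.
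>
> For $s=\lambda,\lambda/2,\dots,\lambda2^{-\lceil\log_2n\rceil}$:
>
> 1. Set $\Phi=\min\{s\sum_i(z_i-\kappa z_i^2),\ 9L-s\kappa\sum_iz_i^2\}$.
> 2. Draw a fresh standard logistic variable $Z$.
> 3. If $\Phi+Z>6L$, charge $s^2z_i^2$ to each patient $i$ and return *accept*.
>
> If the loop ends, return *reject*.

Each patient has $J$ accounts, initially zero.

> **Algorithm 2: Private backward induction.**
>
> Set $\hat V_{H+1}(B)=B$. For $h=H,\dots,1$, call a patient *active* if their accounts total at most $\Gamma$ at the start of stage $h$. For each state $x$:
>
> 1. Set $\hat V_h(x)=-1$ and let $\hat T_h(x)$ be a fixed treatment.
> 2. For $j=1,\dots,J$, run Test with $\kappa_j$ on the patients with $X_h=x$. Use $z_i=-1$ if account $j$ of patient $i$ exceeds $b$, and $z_i=1$ otherwise. The first accepted $j$ is the *level* of $(h,x)$. If none is accepted, the state is *closed*, its level is $J+1$, and Step 3 is skipped.
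> 3. Let $j$ be the level. For $v=1,1-\frac1n,\dots,-1+\frac1n$, and within each $v$ for every treatment $y$, run Test with $\kappa_j$ on the patients with $(X_h,Y_h)=(x,y)$. Use $z_i=\hat V_{h+1}(X_{i,h+1})-v$. At the first acceptance, set $\hat V_h(x)=v$ and $\hat T_h(x)=y$, and go to the next state.
>
> Charges at a state of level $j$ go to account $j$. Inactive patients are left out of $\Phi$ but are charged as if they had taken part. Return $\hat T$.

Discarding patients with large accounts would bias the estimates, because the accounts depend on what happens to them later. Step 2 prevents this. Where many patients have large accounts, it raises $\kappa$, which lowers both the precision of the tests and their total charge. We show that, with high probability, no patient ever becomes inactive.

### C. DP Guarantees

The *transcript* is the list of outcomes of all comparisons $\Phi+Z>6L$. It determines $\hat T$.

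**Theorem 7.** The transcript of Algorithm 2 is $(\epsilon/200,3e^{-L})$-DP on arbitrary datasets. In particular, Algorithm 2 is $(\epsilon,\delta)$-DP. It uses a number of arithmetic operations polynomial in $n,H,S,K$.

### D. Theoretical Utility Analysis

**Theorem 8.** Under Assumption 1, Algorithm 2 satisfies, for every regime $T$,
$$\mathbb E\big[V(T)-V(\hat T)\big]\lesssim\lambda+\frac{W(T)\,HSL}{\lambda n}.$$

The choice $\lambda=\min\{\lambda_{\max},\sqrt{WHSL/n}\}$ gives the first bound in Theorem 5.

### E. The $\epsilon$-DP Procedure

Here let $\lambda=\sqrt{WHSL/n}$. We may assume $\lambda\le1/18$, since otherwise the second bound in Theorem 5 is trivial.

A *table* assigns to each $(h,x)$ a multiple of $1/(nH)$ in $[0,1]$. For a regime $T$, tables $U,\omega$, and a record, put $U_{H+1}(B)=B$ and
$$\Delta_h=U_{h+1}(X_{h+1})-U_h(X_h),\qquad
\xi_h=\omega_h(X_h)\mathbf 1\{Y_h=T_h(X_h)\}(\Delta_h-3\lambda\Delta_h^2).$$
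Let $M$ be the sum $\sum_h\xi_h$, stopped as soon as it leaves $[-R,R]$, where $R=6\sqrt{HL}$. Define
$$\mathrm{score}(T)=\min_U\max_\omega\frac1n\sum_{i=1}^n\big\{U_1(X_{i1})+72WM_i\big\}.$$
Since $|M|\le R+2$, the score has sensitivity at most $(1+144W(R+2))/n$.

**Theorem 9.** The exponential mechanism over all $K^{HS}$ regimes with this score is $\epsilon$-DP and attains the second bound in Theorem 5.

## IV. Lower Bounds

**Theorem 10.** Let $W\ge5$ and $H,S\ge C$.

(i) If $\delta\le\epsilon$, then $\mathcal R(\epsilon,\delta)\gtrsim\min\{1,\sqrt{WHS/n}+WHS/(n\epsilon)\}$.

(ii) Let $\ell\le\sqrt H$ be a positive integer with $S\ge C\ell$ and $K\ge C\ell^6$. Let $\delta\le\min\{n^{-2},\epsilon/(C\ell^6)\}$. Then
$$\mathcal R(\epsilon,0)\gtrsim\min\Big\{1,\frac{WHS\,\ell}{n\epsilon}\Big\},\qquad
\mathcal R(\epsilon,\delta)\gtrsim\min\Big\{1,\frac{WHS\sqrt\ell}{n\epsilon}\Big\}.$$

In all the instances used, the comparator is an optimal regime.

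Taking $\ell=\lfloor\sqrt H\rfloor$ gives the converse in Theorem 5. In the construction, observed patients perform a random walk along a corridor. Few reach its center, and those who do return about $\ell$ times. The optimal regime sends about $\ell$ times as many distinct patients through the center, yet its marginal weights stay bounded. The evidence about the center is thus held by far fewer people than it affects.

## V. Discussion

For a single decision, the weight bound describes how much influence one patient can have. With many stages, it also matters how often the same patient supplies the evidence. Lemma 6 limits the resulting loss to a factor $\sqrt H$, and a random walk attains the limit. Pure DP pays this factor, while approximate DP pays its square root.

Some questions remain. The sharp lower bounds use many treatments and unknown propensities. For two treatments, our results place the exponent of $H$ between $1$ and $5/4$ under $(\epsilon,\delta)$-DP, and between $1$ and $3/2$ under $\epsilon$-DP. The same gaps remain for trials with known randomization. The $\epsilon$-DP procedure takes exponential time. We have not optimized constants or logarithms, and we make no claim about performance at clinical sample sizes.

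## VI. Proof of Theorem 7

Compare a run on $D$ with a run in which patient $i$ is left out of every $\Phi$. Let $P,Q$ be the two transcript laws, in either order.

Fix the outcomes before some comparison. They determine the accounts and inputs of all other patients. The log-odds of acceptance equal $\Phi-6L$. They therefore differ between $P$ and $Q$ by a number $u$ with $|u|\le2s|z_i|\le4\lambda$, and $u=0$ if $i$ does not take part. A patient is charged at most $5\lambda^2$ per stage, so on every transcript
$$\sum_{\text{accepted comparisons}}u^2\le4(\Gamma+5\lambda^2)\le8\Gamma.\tag{2}$$

Let $r$ be the acceptance probability under $P$, and let $o\in\{0,1\}$ be the outcome. The conditional likelihood ratio is $P(o)/Q(o)=e^{uo}(1-r+re^{-u})$. Put $\alpha=800L/\epsilon$, so that $|\alpha u|\le1/5$. Then
$$\mathbb E_P\Big[\Big(\frac{P(o)}{Q(o)}\Big)^{\alpha}e^{-5\alpha^2u^2o}\Big]
\le\exp\Big\{r\big[\alpha(e^{-u}-1)+e^{\alpha u-5\alpha^2u^2}-1\big]\Big\}\le1.$$
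The last step uses $\alpha\ge1$, together with $e^{-u}-1\le-u+u^2$ and $e^{z-5z^2}-1\le z-z^2$ for $|z|\le1/5$.

The product of these factors is a supermartingale. By (2) and Markov's inequality, except with $P$-probability $e^{-L}$, the log-likelihood ratio of the transcript is at most
$$40\alpha\Gamma+L/\alpha\le\epsilon/400.$$
Replacing a record is one removal followed by one insertion, which gives $(\epsilon/200,3e^{-L})$-DP.

There are at most $HS(J+2nK)(\log_2n+2)$ comparisons, each using $O(n)$ operations. ∎

## VII. Proof of Theorem 8

Write $W=W(T)$ and $\Lambda=WHSL/(\lambda n)$. In $\mathsf P$ and $\mathsf E$, the transcript is held fixed.

If $|\xi|\le1$, then
$$\mathbb Ee^\xi\le\exp(\mathbb E\xi+\mathbb E\xi^2).\tag{3}$$
Hence independent variables with $|\xi_i|\le1$ satisfy
$$\Pr\Big(\sum_i\xi_i>\sum_i\mathbb E(\xi_i+\xi_i^2)+t\Big)\le e^{-t}.\tag{4}$$

Call an event *negligible* if it has probability $O((5/8)^L)$. We exclude at most $(2nHSK)^{O(1)}$ negligible events. Their union has probability at most $1/n$, and its complement is the *good event*. We begin by excluding $|Z|>L$ for every logistic variable.

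### A. What a Test Certifies

**Lemma 11.** On the good event, with sums over the active participants:

(a) Acceptance implies $\sum(z_i-\kappa z_i^2)>5L/\lambda$, and the charges total at most $4\lambda L/\kappa$.

(b) Rejection implies $\sum(z_i-15\kappa z_i^2)\le7L/\lambda$.

*Proof.* Acceptance gives $\Phi>5L$. The two terms of the minimum give the two claims in (a), because $s\le\lambda$.

For (b), take the largest $s$ in the loop with $s\kappa\sum z_i^2\le L$. The smallest $s$ qualifies, so such an $s$ exists, and $1/s\le1/\lambda+2\kappa\sum z_i^2/L$. At this $s$, the second term of $\Phi$ is at least $8L$, while $\Phi\le7L$. Therefore $\sum(z_i-\kappa z_i^2)\le7L/s$, which proves (b). ∎

### B. From the Sample to the Population

Let $N_h(x)$ be the number of patients with $X_h=x$. Define
$$\beta_h(x)=\min\{1,L/(\lambda nq_h(x))\},\qquad\beta_{H+1}=0.$$
Call $(h,x)$ *light* if $nq_h(x)<L/\lambda$. Apply (4) to multiples of the indicator of $X_h=x$. Outside negligible events,
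$$N_h(x)\le3L/\lambda\ \text{ at light states},\qquad
|N_h(x)-nq_h(x)|\le2\sqrt{nq_h(x)L}\ \text{ elsewhere}.\tag{5}$$
By Lemma 11(a), light states are closed.

The function $\hat V_{h+1}$ depends on the transitions used at stage $h$. We handle this dependence by reversing time.

**Lemma 12.** Fix $h,x,y$, a value $v$ from Step 3, and $t\in\{\kappa_j,15\kappa_j:j\le J\}$. Let $I=\mathbf 1\{X_h=x,Y_h=y\}$ and $\Delta=\hat V_{h+1}(X_{h+1})-v$. After excluding further negligible events,
$$\Big|\sum_{i=1}^nI_i(\Delta_i-t\Delta_i^2)-n\mathsf E[I(\Delta-t\Delta^2)]\Big|
\le n\mathsf E\big[I\big(12\lambda\Delta^2+\beta_{h+1}(X_{h+1})\big)\big]+\frac{2L}\lambda.$$

*Proof.* Reset $\hat V_{h+1}$ to $-1$ at light states. This changes nothing on the good event. For either sign, let $F=\pm\lambda(\Delta-t\Delta^2)$, a function of $X_{h+1}$. Since $t\le1/4$, we have $5F^2\le12\lambda^2\Delta^2$. For $h=H$, the function $F$ is fixed and (4) proves the claim.

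Let $h<H$. Condition on $(X_{i,h+1},\dots,B_i)$ for all $i$, and on the noise used at stages after $h$. This fixes $F$. By the Markov property, the $I_i$ are then independent with means $r(X_{i,h+1})$, where $r(x')=\mathsf E[I\mid X_{h+1}=x']$. Write $N=N_{h+1}(x')$ and $q=q_{h+1}(x')$. By (4), outside a negligible event,
$$\sum_iI_iF_i\le\sum_{x'}Nr(F+F^2)+L.$$

At a state that is not light, (5) gives $N\le3nq$ and $|N-nq||F|\le nqF^2+L$. Its contribution is therefore at most
$$nqr(F+4F^2)+rL=nqr(F+4F^2+\lambda\beta_{h+1}).$$

On the light states, $F$ equals a nonrandom constant $F_0$. Apply (4), unconditionally, to the variables $r(X_{i,h+1})\mathbf 1\{X_{i,h+1}\text{ is light}\}(F_0+F_0^2)$. Outside a negligible event, the light states contribute at most $n\sum_{\text{light}}qr(F_0+5F_0^2)+L$.

Add these bounds and divide by $\lambda$. ∎

### C. No Patient Becomes Inactive

Given the transcript, the charge to account $j$ at stage $h$ is a function $\zeta^j_h(X_h,Y_h,X_{h+1})\in[0,5\lambda^2]$. It vanishes unless $(h,X_h)$ has level $j$. Define
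$$p^j_h(x)=\mathsf P\Big(\sum_{g>h}\zeta^j_g>b\ \Big|\ X_h=x\Big).$$
Let $\hat p^j_h(x)$ be the corresponding fraction of the sample patients at $(h,x)$.

Condition on which patients have $X_h=x$, and on all the other records. The records at $(h,x)$ are then i.i.d., and the transcript is DP in them. Lemma 4 with $\epsilon'=1/200$ and $\delta'=3e^{-L}$ shows that, outside negligible events,
$$|\hat p^j_h(x)-p^j_h(x)|\le1/8\qquad\text{whenever }N_h(x)\ge L/\lambda.$$
Here we used $1/\lambda\ge200^2$.

If all patients are active at stage $h$, the inputs in Step 2 sum to $N_h(x)(1-2\hat p_h^j(x))$. Since $15\kappa_j\le1/4$, Lemma 11 gives, for $j\le J$,
$$\text{level}=j\ \Longrightarrow\ p^j_h(x)\le5/8,\tag{6}$$
$$\text{level}>j\ \text{ and }\ N_h(x)>28L/\lambda\ \Longrightarrow\ p^j_h(x)\ge1/8.\tag{7}$$

**Lemma 13.** After excluding further negligible events, all patients are active at all stages.

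*Proof.* Fix $j$ and a transcript. Let $h_0\le H+1$ be the least index such that (6) holds at all stages $h\ge h_0$.

From any state at a stage $h\ge h_0$, the sum $\sum_{g\ge h}\zeta^j_g$ exceeds $b+5\lambda^2$ with $\mathsf P$-probability at most $5/8$. To see this, wait for the first state of level $j$ and apply (6).

Now use Khas'minskii's restarting argument: restart the sum each time it exceeds $b+5\lambda^2$. Each completed block contributes at most $b+10\lambda^2\le2b$. The strong Markov property gives
$$\mathsf P\Big(\sum_{g\ge h_0}\zeta^j_g>2bL\Big)\le(5/8)^L.$$
This event depends only on the transcript and one record. Replace record $i$ in the input by an independent copy and apply Theorem 7. It follows that the same event is negligible for record $i$. Exclude it for all $i$ and $j$.

Suppose that everyone is active at stages $H,\dots,h$. Then (6) holds at those stages, so $h_0\le h$ for every $j$. Each patient's accounts thus total at most $2bLJ\le\Gamma$ after stage $h$. The claim follows by induction. ∎

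Let $\eta_j=\mathsf Ep_1^j(X_1)$. At most two tests accept at each state. On the good event, Lemma 11(a) bounds the sum of all the $j$th accounts by $8HS\lambda L/\kappa_j$. Hence at most $8HS\lambda L/(\kappa_jb)$ of them exceed $b$. Comparing a sample record with a fresh record by Theorem 7 gives
$$\mathbb E\eta_j\lesssim\frac{HS\lambda L}{\kappa_jbn}+\frac1n.\tag{8}$$

### D. The Estimated Values Are Pessimistic

Work on the good event. Suppose that Step 3 accepts $(v,y)$ at $(h,x)$. Lemmas 11(a) and 12, together with $\kappa_j\ge12\lambda$, give
$$\mathsf E\big[(\hat V_{h+1}+\beta_{h+1})(X_{h+1})\mid x,y\big]\ge v+\frac{3L}{\lambda nq_h(x,y)}\ge\hat V_h(x)+\beta_h(x).$$
At every other state, $\hat V_h+\beta_h\le0$. Backward induction yields $V^{\hat T}_h\ge\hat V_h+\beta_h$, and so
$$V(\hat T)\ge\mathsf E\hat V_1(X_1).\tag{9}$$

### E. Comparison with $T$

Write $v_h=\hat V_h(X_h)$ and $\Delta_h=v_{h+1}-v_h$. At a state of level $j\le J$, every treatment with $q_h(x,y)>0$ satisfies
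$$\mathsf E[\Delta_h-16\kappa_j\Delta_h^2\mid x,y]\le\mathsf E[\beta_{h+1}\mid x,y]+\frac{10L}{\lambda nq_h(x,y)}.\tag{10}$$
This is immediate if $\hat V_h(x)=1$. Otherwise, the test of $(\hat V_h(x)+1/n,y)$ was rejected. Lemmas 11(b) and 12 give (10) at that value, with $9$ in place of $10$. Shifting the value by $1/n$ costs at most $2/n$.

Follow a trajectory under $T$. Let $\tau$ be the first stage at which its state is closed, or $H+1$ if there is none. Let $k_h$ be the largest $\kappa_{\text{level}}$ met through stage $h$, and set $k_0=0$.

Put $G_h=v_h-24k_{h-1}v_h^2$. For $h<\tau$, the number $\phi_h=1-48k_hv_h$ lies in $[1/2,3/2]$, and
$$G_{h+1}-G_h\le\phi_h\Delta_h-24k_h\Delta_h^2\le\phi_h(\Delta_h-16k_h\Delta_h^2).$$
By Definition 2, the right sides of (10) have total $\mathsf E_T$-expectation at most $11\Lambda$. Therefore $\mathsf E_TG_\tau\le\mathsf E v_1+17\Lambda$.

Also $G_\tau\ge B-2\cdot\mathbf 1\{\tau\le H\}-24k_H$, and $\tau\le H$ implies $k_H=\kappa_{J+1}>1/96$. With (9), this gives
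$$V(T)-V(\hat T)\lesssim\Lambda+\mathsf E_Tk_H.\tag{11}$$

By (5), a state with $N_h(x)\le28L/\lambda$ has $nq_h(x)\le56L/\lambda$. The regime $T$ visits such a state with probability at most $56\Lambda$. At all other states, (7) applies. Each $p^j$ satisfies the hypothesis of Lemma 6, so
$$\mathsf E_Tk_H\le\kappa_1+56\Lambda+\sum_{j=1}^J\kappa_{j+1}\mathsf P_T\big(\max_hp_h^j\ge\tfrac18\big)
\lesssim\lambda+\Lambda+W\sqrt H\sum_{j=1}^J\kappa_j\eta_j.$$
By (8), the expectation of the last term is at most a constant times
$$\Lambda\cdot\frac{J\sqrt H\lambda^2}{b}+\frac{W\sqrt H}{n}\le2\Lambda,$$
where we used $\lambda\le\lambda_{\max}$. Substitute this into (11). The complement of the good event adds at most $1/n$. ∎

## VIII. Proof of Theorem 9

Privacy follows from the sensitivity bound. There are at most $e^{HSL}$ triples $(T,U,\omega)$, so the union bounds below fail with total probability at most $1/n$. First, Hoeffding's inequality shows that the sample and population means of $U_1(X_1)$ differ by at most $\lambda$, for every table $U$.

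Write $\bar\omega_h=\omega_h(X_h)\mathbf 1\{Y_h=T_h(X_h)\}$, and let $\mathsf E_h$ condition on the record up to $Y_h$. Note that $\xi_h^2\le3\bar\omega_h\Delta_h^2$.

*No score is too large.* For a regime $T$, let $U$ be $V^T$ rounded down to the grid. By (3),
$$\mathsf E_he^{\lambda\xi_h}\le\exp(\lambda\bar\omega_h\mathsf E_h\Delta_h)\le e^{\lambda/(nH)}.$$
Optional stopping and a union bound give $\sum_iM_i\le1+2HSL/\lambda$ for all $T$ and $\omega$. Hence
$$\mathrm{score}(T)\le V(T)+O(\lambda)\qquad\text{for every }T.\tag{12}$$

*The comparator's score is not too small.* Fix $T$ with $W(T)\le W$, and fix any table $U$. Define
$$e_h(x)=\mathsf E[\Delta_h-6\lambda\Delta_h^2\mid x,T_h(x)]$$
if $\mathsf E[\Delta_h-9\lambda\Delta_h^2\mid x,T_h(x)]>0$, and $e_h(x)=0$ otherwise. Where $e_h(x)>0$, let $\omega_h(x)$ be $w_h(x)/W$ rounded up to the grid. Elsewhere, let it be $0$. Put
$$\zeta_h=\bar\omega_he_h(X_h)\in[0,1],\qquad g=\mathsf E\min\Big\{\sum_h\zeta_h,\sqrt H\Big\}.$$
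Then $\zeta_h\le\mathsf E_h\xi_h\le2\zeta_h$, and (3) gives $\mathsf E_he^{\lambda(\zeta_h-\xi_h)}\le1$.

Let $A$ be the sum of the $\zeta_h$ over the stages included in $M$, truncated at $\sqrt H$. Apply optional stopping, and then apply (4) to $-A_i/(2\sqrt H)$. Simultaneously for all $U$,
$$\sum_iM_i\ge\sum_iA_i-\frac{2HSL}\lambda\ge\frac n2\mathsf EA-4H^{3/2}SL-\frac{2HSL}\lambda.\tag{13}$$

By the maximal Azuma–Hoeffding inequality, the partial sums of $\xi_h-\mathsf E_h\xi_h$ stay in $[-R/2,R/2]$, except with probability $2e^{-2L}$. On that event, $M$ can stop early only after $\sum\zeta_h$ exceeds $R/4\ge\sqrt H$. Thus
$$\mathsf EA\ge g-2\sqrt He^{-2L}.\tag{14}$$

Next let $p_h(x)=\mathsf P(\sum_{k\ge h}\zeta_k>\sqrt H\mid X_h=x)$, with $p_{H+1}=0$. Let $\tau$ be the first stage with $p_h(X_h)>1/2$, or $H+1$ if there is none. Since $\mathsf Ep_1\le g/\sqrt H$, Lemma 6 gives $\mathsf P_T(\tau\le H)\le16Wg$. By the choice of $\omega$ and the Markov property,
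$$\begin{aligned}
\mathsf E_T\sum_{h<\tau}e_h
&\le\mathsf P_T(\tau\le H)+W\,\mathsf E\sum_h\zeta_h\mathbf 1\{p_{h+1}\le1/2\}\\
&\le16Wg+2W\,\mathsf E\sum_h\zeta_h\mathbf 1\Big\{\sum_{k>h}\zeta_k\le\sqrt H\Big\}\le20Wg.
\end{aligned}$$
The last step holds because the final sum over $h$ is at most $\min\{\sum_h\zeta_h,\sqrt H+1\}$.

Under $T$, the process $U_h-9\lambda U_h^2$ has increments
$$(1-18\lambda U_h)\Delta_h-9\lambda\Delta_h^2\le(1-18\lambda U_h)(\Delta_h-9\lambda\Delta_h^2).$$
Their conditional means are at most $e_h$. Stopping at $\tau$ gives
$$V(T)\le\mathsf EU_1(X_1)+9\lambda+36Wg.$$
Together with (13) and (14), this proves
$$\mathrm{score}(T)\ge V(T)-O\big(\lambda+WH^{3/2}SL/n\big).$$

The exponential mechanism loses a further $O(W\sqrt{HL}\cdot HS\log K/(n\epsilon))$ in expectation. Applying (12) to its output completes the proof. ∎

## IX. Proof of Theorem 10

Let $W_0=W/5$, and let $c>0$ be a sufficiently small absolute constant.

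In both constructions, stage 1 has a single state. One treatment *enrolls* the patient and has propensity $1/W_0$. Every other treatment leads to an absorbing failure state with benefit $0$. Enrolling never lowers the value, so we may assume that $\hat T$ enrolls. We bound the regret averaged over a prior on models.

### A. Part (i)

Enrolled patients start in a waiting state. At each stage $2\le h<H$, a waiting patient moves with probability $1/H$ to one of $m=S-3$ states, chosen uniformly. There, two treatments are observed with equal probability. One of them, chosen independently and uniformly for each stage and state, leads to absorbing success with probability $1/2+\alpha$. All other treatments do so with probability $1/2$. Otherwise the patient fails. The benefit is the indicator of success.

The optimal regime has weights at most $2W_0$. Each of the $(H-2)m$ decisions costs at least $\alpha/(3Hm)$ when it is wrong.

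Switching one better treatment changes the law of the sample by a KL divergence of $O(n\alpha^2/(W_0Hm))$. Under a coupling, it changes at most $n\alpha/(W_0Hm)$ records in expectation. Take
$$\alpha=c\min\big\{1,\max\{\sqrt{W_0Hm/n},\ W_0Hm/(n\epsilon)\}\big\}.$$
If the first term attains the maximum, use Pinsker's inequality. Otherwise use Markov's inequality and group privacy. In either case, the two output laws are within total variation distance $1/2$. Each decision is therefore wrong with probability at least $1/4$, and the regret is $\gtrsim\alpha$.

### B. Part (ii): The Model

Put $m=\lfloor S/4\rfloor$. Let $G=\ell$ for the $\epsilon$-DP bound and $G=\sqrt\ell$ for the $(\epsilon,\delta)$-DP bound. Set
$$\rho=c\min\Big\{\frac1H,\frac{W_0mG}{n\epsilon}\Big\},\qquad\rho'=\rho/W_0.$$

There are positions $-\ell,\dots,\ell$, with a *reservoir* beyond each end. Position $0$ is the *center*. A patient receives a fresh uniform label on every arrival at a position. There are $m$ labels at the center, $\lceil m/\ell\rceil$ at each negative position, and one at each positive position. A state consists of a position and a label. Including the reservoirs and failure, this uses at most $2m+2\ell+3\le S$ states.

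At stage 2, an enrolled patient is at each position with probability $\rho$, and in each reservoir with probability $r=(1-(2\ell+1)\rho)/2\ge1/3$. The transitions and propensities are as follows.

- **Reservoirs.** Whatever the treatment, the patient enters the adjacent position with probability $\rho/(2r)$, and otherwise stays. Only treatment $0$ is observed.
- **Positive positions.** Treatment $0$ moves right and treatment $1$ moves left. Each has propensity $1/2$.
- **Negative positions.** Treatment $0$ moves right and has propensity $1/2$. There are also $\ell^2$ groups of $4800\ell^4$ treatments each. For each stage and state, each group has one secret treatment, chosen independently and uniformly. It moves left and has propensity $1/(2\ell^2)$.
- **Center.** Each *cell* $a=(\text{stage},\text{label})$ has a parameter $\theta_a\in[0,1]$. Treatments $1$ and $0$ have propensities $\theta_a$ and $1-\theta_a$. A treatment with positive propensity moves the patient left or right with equal probability.

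At a position, any treatment with propensity zero is *unsafe* and leads to failure. The benefit is $1$ unless the patient fails, including by an unsafe treatment at stage $H$.

Let $T$ enroll, use a most probable treatment at the center, and use treatment $0$ elsewhere. Then $V(T)=1$. Induction on the stage shows that, under $T$:

- positions $-1$ and $0$ have probability at most $2\rho$;
- position $\ell$ has probability at most $5\rho/2$;
- every other position has probability at most $\rho$.

The observed process, conditional on enrollment, is stationary from stage 2. Since $r\ge1/3$, it follows that $W(T)\le5W_0=W$.

The law of the observed state sequence depends neither on $\theta$ nor on the secrets. Let $N$ be the number of visits a record makes to the center. Conditional on enrollment, the expected number of entries from the reservoirs is at most $H\rho$. Each entry reaches the center before returning with probability at most $1/(\ell+1)$. Therefore
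$$\mathsf EN\le H\rho',\qquad\mathsf P(N>0)\le(2\ell+1)\rho'+\frac{H\rho'}{\ell+1}\le\frac{4H\rho'}\ell.\tag{15}$$

### C. Part (ii): Three Lemmas

The first lemma stops the learner from delaying patients until a stage that it has chosen to learn.

**Lemma 14.** At any fixed stage and state with negative position, $\hat T$ selects a secret treatment with probability at most $1/(8\ell)$.

*Proof.* Let $N_k$ count the records that use group $k$ there. It is binomial with mean at most $n\rho'/(2m\ell)\le1/\epsilon$. Hence $\Pr(N_k>t)\le e^{2-\epsilon t}$.

Resample the secret of group $k$ and update these $N_k$ records. The new dataset has the original marginal law and is independent of the old secret. Apply group privacy on the event $N_k\le t$, and sum over $k$. The probability in question is at most
$$\frac{e^{\epsilon t}}{4800\ell^4}+\ell^2\Big(\frac{\delta e^{\epsilon t}}\epsilon+e^{2-\epsilon t}\Big).$$
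With $e^{\epsilon t}=200\ell^3$, each of the three terms is at most $1/(24\ell)$. ∎

Let $\mathcal C$ be the set of center cells at stages $\ell+3,\dots,H$. Then $|\mathcal C|\ge Hm/2$.

**Lemma 15.** Let $\hat T$ be $\epsilon$-DP, let $G=\ell$, and let the $\theta_a$ be independent fair bits. The expected fraction of cells in $\mathcal C$ at which $\hat T$ is unsafe is at least $1/4$.

*Proof.* By (15) and Markov's inequality, with probability at least $7/8$, at most $32cHm/\epsilon$ records visit the center. Resampling $\theta$ changes only these records.

The output on the resampled data is independent of the original $\theta$. By Hoeffding's inequality, it is safe for the original $\theta$ on more than two thirds of $\mathcal C$ with probability at most $e^{-|\mathcal C|/18}$.

By group privacy, the corresponding probability for $\hat T$ is at most $1/8+e^{32cHm-Hm/36}\le1/4$. The expected unsafe fraction is thus at least $\frac13\cdot\frac34$. ∎

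**Lemma 16.** Let $\hat T$ be $(\epsilon,\delta)$-DP and let $G=\sqrt\ell$. Independently for each $a$, let $\theta_a$ be $0$, be $1$, or be drawn from the density $1/(\pi\sqrt{\theta(1-\theta)})$, each with probability $1/3$. Then the conclusion of Lemma 15 holds.

*Proof.* Let $z_a$ indicate that $\hat T$ selects treatment $1$ at cell $a$, and put $f_a(\theta)=\mathbb E[z_a\mid\theta_a=\theta]$. This is a polynomial in $\theta$. The probability of an unsafe choice at $a$ is at least $(1-f_a(1)+f_a(0))/3$.

If record $i$ visits $a$, receives treatment $Y$ there, and $0<\theta_a<1$, set
$$u_{ia}=\frac{Y-\theta_a}{\sqrt{\theta_a(1-\theta_a)}}.$$
Otherwise set $u_{ia}=0$. Differentiating the Bernoulli likelihood gives
$$\mathbb E\Big[z_a\sum_iu_{ia}\ \Big|\ \theta_a=\theta\Big]=\sqrt{\theta(1-\theta)}\,f_a'(\theta).$$
With $Z_i=\sum_{a\in\mathcal C}z_au_{ia}$, integration against the prior yields
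$$\sum_{a\in\mathcal C}\big(f_a(1)-f_a(0)\big)=3\pi\sum_i\mathbb EZ_i.\tag{16}$$

Define $Z_i'$ in the same way, but using the output obtained when record $i$ is replaced by an independent copy. Condition on that output, the model, and the states of record $i$. The $u_{ia}$ are then independent and centered, with variance at most $1$. Hence $\mathbb EZ_i'=0$. By Cauchy–Schwarz and (15),
$$\mathbb E|Z_i'|\le\mathsf E\sqrt N\le2H\rho'/\sqrt\ell.$$
Both $Z_i$ and $Z_i'$ have second moment at most $H\,\mathsf EN\le H^2\rho'$.

Let $P,Q$ be their laws. By DP, the measures $(P-e^\epsilon Q)_+$ and $(Q-e^\epsilon P)_+$ have mass at most $\delta$. Treat the positive and negative parts of the variables separately, and apply Cauchy–Schwarz on these two measures. This gives
$$\mathbb EZ_i\le(e^\epsilon-1)\mathbb E|Z_i'|+2H\sqrt{\delta\rho'}.$$
Since $\delta\le n^{-2}$ and $\rho'\le c$, the right side of (16) is at most $3\pi(4cHm+2\sqrt cH)\le|\mathcal C|/4$. The expected unsafe fraction is therefore at least $\frac13(1-\frac14)$. ∎

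### D. Part (ii): Conclusion

For $2\le t\le H-\ell-1$, consider the event that a new patient stays in the left reservoir from stage 2 through stage $t$, and then enters position $-\ell$. These events are disjoint. Each has probability at least $\rho/3$ under every enrolling regime.

Draw in advance the labels on the direct route to the center, which is reached at stage $t+\ell+1$. Suppose that $\hat T$ is unsafe at the center cell of this route, and selects no secret treatment at its $\ell$ earlier states. Then the patient fails, either on the way or at the center.

By Lemmas 14–16, the probability of this, averaged over $t$, is at least $1/4-\ell/(8\ell)=1/8$. Since $V(T)=1$,
$$\mathbb E[V(T)-V(\hat T)]\ge\frac{(H-\ell-2)\rho}{24}\gtrsim\min\Big\{1,\frac{WHSG}{n\epsilon}\Big\}.\qquad∎$$
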